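# When Is the Adaptive Leak Detector CFAR? A Classification of Signal Sets and the Worst-Case False Alarm Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio test for a pipeline leak searches over a real leak size and an unknown location. It operates in $N$-dimensional circular complex Gaussian noise, whose covariance is estimated from $K\ge N$ samples. We ask which signal sets give this test a constant false alarm rate (CFAR), and how large the false alarm probability can be otherwise. Among closed sets invariant under real scaling, the test is CFAR for every $K\ge N$ if and only if the set is a complex subspace plus one direction whose phase may be constrained. The leak model with two or more frequencies is CFAR for no $K$. For every analytic curve of signatures and every covariance, the false alarm probability at threshold $\alpha$ exceeds its known-location value by at most $W(1-\alpha)^{K-N+1}$, where $W$ measures the phase winding of the curve. For a frictionless pipe observed at its first $J$ harmonics by suitably spaced sensors, $W=2J-1$. Its worst-case false alarm probability is then $(1+o(1))(1-\exp\{-(2J-1)e^{-u}\})$, uniformly in $J$, when $u=(K-N+1)\alpha\to\infty$ and $u^3=o(K-N+1)$.

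**Index Terms:** Leak detection, hypothesis test, constant false alarm rate, least favorable covariance.

## I. Introduction

A false leak alarm in a water supply system can trigger a costly inspection. Since the noise covariance in a pipe is rarely known, the detection threshold should control false alarms whatever that covariance is.

Yang, McKay and Wang [1] derived the generalized likelihood ratio test (GLRT) for this problem and named it LD-SCM. It differs from Kelly's radar detector [2] in two respects: the amplitude is real, and the signature depends on an unknown location. They state that the test retains Kelly's constant false alarm rate (CFAR) property, and they calibrate it with one fixed signature. This treats the estimated location as if it were independent of the data, and we show that the statement is false. It does, however, raise two natural questions. Exactly which signal sets make the GLRT CFAR? When it is not CFAR, what determines its worst-case false alarm probability?

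On the first question, complex lines and subspaces are known to be sufficient [2], [3]. For real data and one-sided cones with interior, Perlman [4] found the extreme null distributions by deforming the cone with linear maps, an idea that we also use. We know of no converse to Kelly's theorem. We prove one for all closed sets invariant under real scaling, with no convexity or smoothness assumption. The test is CFAR for all sample sizes exactly when the set is a complex subspace plus one possibly phase-constrained direction.

On the second question, the classical tools are tube formulas and level crossing bounds [5]–[8], which require the covariance to be known up to scale. Develter et al. [9] applied tube formulas to off-grid radar detection with known covariance. With estimated covariance, recent works calibrate empirically [10], or bound the statistic by that of a subspace containing all the signals [11]. For a pipe with two sensors that subspace is typically the whole space, so this bound discards the leak structure.

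We give a bound for analytic signature curves that holds for every covariance and every $K\ge N$. Its constant is the largest phase variation of a linear combination of the signature's coordinates, a quantity studied by Voorhoeve [12] in connection with zeros of exponential sums. In an explicit regime of large samples and high normalized thresholds, we show that this constant is sharp for every fixed pipe with friction and at least two sensors. For frictionless pipes with harmonic frequencies and suitably spaced sensors, we find the worst-case law in the same regime, uniformly in the dimension.

## II. System model

We use the model of [1]. The primary vector $z_0$ and the secondary vectors $z_1,\dots,z_K$ are independent circular complex Gaussian vectors in $\mathbb C^N$, with an unknown common covariance $C\succ0$. All have mean zero under $H_0$. Under $H_1$, $z_0$ has mean $s\,g(\phi)$, where $s\in\mathbb R$ and $\phi\in[0,l]$.

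With sensors at distinct positions $x_1,\dots,x_M$ and distinct positive frequencies $w_1,\dots,w_J$, we have $N=JM$ and
$$
g_m(\phi,w_j)=c_j\sinh(\mu_j\phi)\sinh(\mu_j(x_m-\phi)),\qquad \mu_j=a^{-1}\sqrt{-w_j^2+\mathrm i\varrho w_j}. \tag{1}
$$
Here $a$ is the wave speed, $\varrho\ge0$ is proportional to the friction factor, and $c_j\neq0$. As in [1], formula (1) is used on the whole search interval.

Throughout, $K\ge N$ and
$$
d=K-N+1,\qquad S=\sum_{k=1}^Kz_kz_k^H,\qquad T=S+z_0z_0^H .
$$
A *cone* is a closed set $\mathcal G\subset\mathbb C^N$ that contains a nonzero vector and satisfies $\mathbb R\mathcal G=\mathcal G$. The GLRT for a mean in $\mathcal G$ declares $H_1$ when $\Delta_{\mathcal G}>\alpha$, where $0<\alpha<1$ and
$$
\Delta_{\mathcal G}=\max_{p\in\mathcal G\setminus\{0\}}\Delta(p),\qquad
\Delta(p)=\frac{\mathrm{Re}^2\{p^HS^{-1}z_0\}}{(1+z_0^HS^{-1}z_0)\,p^HS^{-1}p}. \tag{2}
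$$
Models with complex amplitude are the special case $\mathbb C\mathcal G=\mathcal G$. We write
$$
P_{\rm FA}(\alpha;C)=\mathbb P[\Delta_{\mathcal G}>\alpha\mid H_0],\qquad P^*(\alpha)=\sup_{C\succ0}P_{\rm FA}(\alpha;C).
$$
The cone is *CFAR for $K$* if the null distribution of $\Delta_{\mathcal G}$ does not depend on $C$.

A *signature* is a real-analytic map $g:[0,l]\to\mathbb C^N\setminus\{0\}$. Its cone is $\{sg(\phi):s\in\mathbb R,\ \phi\in[0,l]\}$. Its *rank* $n$ is the dimension of the function space $\mathcal F=\{v^Hg:v\in\mathbb C^N\}$.

The vector (1) vanishes at $\phi=0$ and possibly at finitely many other points. We remove these zeros by dividing by a real polynomial, which does not change (2). The resulting test is LD-SCM.

## III. Signal sets with the CFAR property

In this section we describe the null distribution given $T$, and then classify the CFAR cones.

### A. Conditional null distribution

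Let $\xi\sim CN(0,I_N)$ and $\gamma\sim\mathrm{Gamma}(d,1)$ be independent of each other and of $T$. Define
$$
D(p)=\frac{\mathrm{Re}^2\{p^H\xi\}}{|p^H\xi|^2+\gamma\|p\|^2},\qquad D(\mathcal G)=\max_{p\in\mathcal G\setminus\{0\}}D(p).
$$

**Proposition 1.** *Under $H_0$ and given $T$, the process $(\Delta(p))_{p\ne0}$ has the law of $(D(T^{-1/2}p))_{p\neq0}$. A cone $\mathcal G$ is CFAR for $K$ if and only if $D(A\mathcal G)$ has the same law for all invertible complex matrices $A$.*

**Proof:** See Appendix A-A.

Conditioning on the pooled matrix is a known device in multivariate testing [13], [14]. For a single fixed $p$, Proposition 1 gives the false alarm probability
$$
P_1(\alpha)=\mathbb P\left[\mathrm{Beta}(\tfrac12,d+\tfrac12)>\alpha\right]\le(1-\alpha)^d .
$$
This is the nominal value used for calibration in [1].

### B. Classification

Call a cone *flat* if
$$
\mathcal G=\mathcal V+\Sigma v,
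$$
where $\mathcal V$ is a complex subspace (possibly zero), $v\notin\mathcal V$, and $\Sigma$ is a cone in $\mathbb C$. Thus the phase of the coefficient of $v$ is confined to an arbitrary nonempty closed set modulo $\pi$. Taking $\Sigma=\mathbb C$ gives the complex subspaces.

**Theorem 1 (Converse to Kelly's theorem).** *Let $\mathcal G\subset\mathbb C^N$ be a cone.*

*(a) $\mathcal G$ is CFAR for every $K\ge N$ if and only if it is flat.*

*(b) If $\mathcal G$ is CFAR for one $K\ge N$, then it contains a nonzero point of every complex line through the origin in its complex span. In particular, if also $\mathbb C\mathcal G=\mathcal G$, then $\mathcal G$ is a complex subspace.*

**Proof:** See Appendix A-B.

**Corollary 1.** *A signature of rank $n\ge2$ is CFAR for no $K\geq N$. This includes the leak model (1) whenever $J\ge2$.*

**Proof:** A smooth curve has measure zero in the complex projective space of dimension $n-1\ge1$, so Theorem 1(b) applies. By (11) in Appendix B, model (1) has $n\ge J$. ∎

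Theorem 1(b) also excludes any finite location grid containing two signatures that are linearly independent over $\mathbb C$. It even excludes two such leaks at *known* locations with unknown real sizes. In that case the known-covariance GLRT has a null law proportional to $\chi^2_2$ for every $C$, so the CFAR property is lost solely through estimating the covariance.

## IV. False alarm probability with unknown leak location

We now quantify the dependence on $C$ when $\mathcal G$ is the cone of a signature.

### A. A finite-sample bound

For $Q\succ0$, let $L(Q)$ be the Euclidean length of the curve $Q^{-1/2}g(\phi)/\|Q^{-1/2}g(\phi)\|$. Define the *winding* of the signature as
$$
W=\frac1\pi\sup_{f\in\mathcal F\setminus\{0\}}\int_0^l\left|\mathrm{Im}\frac{f'(\phi)}{f(\phi)}\right|\mathrm d\phi .
$$
Up to normalization, the integral is the Voorhoeve index of $f$ [12], [15]. It does not change when $f$ is multiplied by a nonzero real analytic function. Applying the area formula to $\arg f$ modulo $\pi$ gives
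$$
\int_0^l\left|\mathrm{Im}\frac{f'}{f}\right|\mathrm d\phi=\int_0^\pi\#\{\phi:f(\phi)\ne0,\ \mathrm{Re}(e^{-\mathrm i\beta}f(\phi))=0\}\,\mathrm d\beta. \tag{3}
$$
The nonzero members of a finite-dimensional space of analytic functions have a bounded number of zeros on $[0,l]$. Hence $W<\infty$.

**Theorem 2 (False alarm bound).** *For every signature, $K\ge N$, $C\succ0$ and $\alpha\in(0,1)$,*
$$
\mathbb P[\Delta_{\mathcal G}>\alpha\mid T,H_0]\le P_1(\alpha)+\frac{L(T)}{\pi}(1-\alpha)^d. \tag{4}
$$
*Moreover, $\sup_{Q\succ0}L(Q)=\pi W$. Consequently,*
$$
P^*(\alpha)\le P_1(\alpha)+W(1-\alpha)^d. \tag{5}
$$

**Proof:** See Appendix A-C.

Since (4) is conditional on $T$, the threshold may depend on $T$. The following procedure therefore has false alarm probability at most $\eta\in(0,1)$ for every $C$ and every $K\ge N$.

> **Algorithm 1: LD-SCM with a valid threshold**
> 1. Form $T=\sum_{k=0}^Kz_kz_k^H$ and compute $L(T)$.
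> 2. Solve $P_1(\hat\alpha)+\pi^{-1}L(T)(1-\hat\alpha)^d=\eta$ for $\hat\alpha$.
> 3. Declare a leak if $\Delta_{\mathcal G}>\hat\alpha$.

### B. Least favorable noise

We consider sequences of problems in which
$$
u=d\alpha\to\infty,\qquad u^3/d\to0. \tag{6}
$$
This allows, for example, $N/K\to c<1$ with $u$ of order $\log N$. Call a signature *simple* if $\phi\mapsto\mathbb Rg(\phi)$ is an injective immersion into real projective space.

**Theorem 3 (Worst-case false alarm probability).**

*(a) Every signature satisfies $W\ge n-1$. Under (6), uniformly over $N$ and over signatures of rank $n\ge2$,*
$$
(1-o(1))\left(1-e^{-(n-1)e^{-u}}\right)\le P^*(\alpha)\le(1+o(1))\left(1-e^{-We^{-u}}\right).
$$

*(b) Fix a simple signature. Under (6), $P_{\rm FA}(\alpha;C)\sim\pi^{-1}L(C)e^{-u}$ for each fixed $C$, and $P^*(\alpha)\sim We^{-u}$.*

**Proof:** See Appendix A-D.

Under (6), the nominal value $P_1(\alpha)$ is $O(u^{-1/2}e^{-u})$. For a simple signature, part (b) therefore shows that $W$ cannot be reduced in (5). It also shows that the ratio of the true to the nominal false alarm probability diverges for *every* fixed covariance.

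### C. Application to the pipeline

Say that the sensors are *resolving* if, for each $j$, some pair satisfies $\sinh(\mu_j(x_m-x_{m'}))\ne0$. This always holds when $\varrho>0$ and $M\ge2$. Let $w_{th}=a\pi/(2l)$ and $\kappa=\max_j|\mathrm{Im}\,\mu_j|$.

**Proposition 2.** *For model (1) with resolving sensors, $n=2J$ and*
$$
2J-1\le W\le2J+4\kappa l/\pi .
$$
*If $\varrho>0$, the signature is simple. If $\varrho=0$ and either $w_j=jw_{th}$ for all $j$ or $w_j=(2j-1)w_{th}$ for all $j$, then $W=2J-1$.*

**Proof:** See Appendix B.

**Corollary 2.** *In the two frictionless cases of Proposition 2, under (6) and uniformly in $J$,*
$$
P^*(\alpha)=(1+o(1))\left(1-\exp\{-(2J-1)e^{-u}\}\right).
$$
*If $J\to\infty$ and $\log^3J=o(d)$, the smallest fixed threshold that guarantees a given level $\eta\in(0,1)$ satisfies*
$$
d\alpha=\log(2J-1)-\log\log\frac1{1-\eta}+o(1).
$$

**Proof:** The two bounds of Theorem 3(a) coincide. The second claim follows because $P^*$ is monotone. ∎

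As an illustration, take the first simulation setting of [1]. It has friction, $M=2$, $J=32$, $K=600$ and nominal level $10^{-3}$, which corresponds to $\alpha\approx0.010$. Here $\kappa l\approx16\pi$, so $63\le W<129$.

- By (5), the threshold $0.0217$ guarantees level $10^{-3}$ for every covariance.
- Bounding the statistic by that of its span, as in [11], gives a $\mathrm{Beta}(64,537)$ variable and requires a threshold above $0.1$.
- More secondary data do not repair the nominal calibration. As $K\to\infty$ it gives $d\alpha\to u_0\approx5.414$. Applying (9) below to 32 disjoint pairs of coordinates gives $\liminf_KP^*\ge1-(1-e^{-u_0})^{32}>0.13$.

## V. Discussion

The adaptive GLRT is CFAR for all sample sizes only when the signal cone is flat. For a location search, the winding $W$ bounds the excess false alarm probability at every sample size, and it is the sharp constant for simple signatures.

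The covariances used for the lower bound in Theorem 3(a) are very ill-conditioned, so the worst case may be pessimistic for a given pipe. Algorithm 1 instead adapts to the observed length $L(T)$. We have not analyzed its detection probability.

Several questions remain open. For cones that meet every complex line in their span, our general proof of flatness uses all $K$, and we do not know whether one $K$ suffices. The classification concerns the whole null distribution, and does not address constancy at a single threshold or the constraint $s\ge0$. With friction, we have bounded $W$ but not evaluated it.

## Appendix A: Technical proofs

### A. Proof of Proposition 1

Put $y=T^{-1/2}z_0$ and $q=T^{-1/2}p$. Since $S=T^{1/2}(I-yy^H)T^{1/2}$, the Sherman–Morrison formula gives
$$
\Delta(p)=\frac{\mathrm{Re}^2\{q^Hy\}}{|q^Hy|^2+(1-\|y\|^2)\|q\|^2}.
$$
Multiplying $[z_0,\dots,z_K]$ on the right by a unitary matrix preserves both its null law and $T$. Given $T$, the matrix $T^{-1/2}[z_0,\dots,z_K]$ is therefore distributed as the first $N$ rows of a Haar unitary matrix of order $K+1$. Its first column $y$ has the law of $\xi/\sqrt{\|\xi\|^2+\gamma}$. Substitution proves the first claim.

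For bounded continuous $\psi$, the function $Q\mapsto\mathbb E\psi(D(Q^{-1/2}\mathcal G))$ is bounded and continuous. The Wishart laws of $T$ form an exponential family with an open natural parameter set, so this family is complete. Thus $\mathbb E\psi(\Delta_{\mathcal G})$ is free of $C$ if and only if this function is constant. Polar decomposition and the unitary invariance of $\xi$ extend the conclusion from $Q^{-1/2}$ to all invertible $A$. ∎

### B. Proof of Theorem 1

If $\mathcal G=\mathcal V+\Sigma v$, then $A\mathcal G=A\mathcal V+\Sigma v'$, where $v'$ is the normalized projection of $Av$ onto $(A\mathcal V)^\perp$. All these cones are unitary images of one another. By Proposition 1, flat cones are CFAR for every $K$.

For the converse, suppose that $\mathcal G$ is CFAR for some $K$. We say that cones converge if their sets of unit vectors converge in the Hausdorff metric. Every sequence of cones has a convergent subsequence, and $D$ is continuous under this convergence. Hence every limit $\mathcal G'$ of cones $A_k\mathcal G$ satisfies
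$$
D(\mathcal G')\overset{\rm law}=D(\mathcal G). \tag{7}
$$

For a unit vector $x$, let $\Pi=xx^H$ and $A_t=t\Pi+I-\Pi$. Let $\mathcal G_x$ be a subsequential limit of $A_t\mathcal G$ as $t\downarrow0$. It has two properties.

- **(L1)** If $\mathcal G\cap\mathbb Cx=\{0\}$, then $\mathcal G_x=(I-\Pi)\mathcal G$. Indeed, $\|(I-\Pi)e\|$ is then bounded below over unit vectors $e\in\mathcal G$, so $A_te/\|A_te\|$ converges uniformly.
- **(L2)** In all cases, $\Pi\mathcal G_x\subset\mathcal G$. Indeed, if $p_t\in A_t\mathcal G$ tends to $p$, then $tA_t^{-1}p_t\in\mathcal G$ tends to $\Pi p$.

*Step 1: the real span.* Let $\mathcal E$ be the real span of $\mathcal G$, let $r=\dim_{\mathbb R}\mathcal E$, and let $\xi_{\mathcal E}$ be the real orthogonal projection of $\xi$ onto $\mathcal E$. Since $\mathcal G$ contains a basis of $\mathcal E$, there is $c>0$ with
$$
\frac{c\|\xi_{\mathcal E}\|^2}{\|\xi\|^2+\gamma}\le D(\mathcal G)\le\frac{\|\xi_{\mathcal E}\|^2}{\gamma}.
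$$
The two sides are a scaled beta variable and a beta prime variable, each with first parameter $r/2$. Thus $\mathbb P[D(\mathcal G)\le\alpha]$ has exact order $\alpha^{r/2}$ as $\alpha\downarrow0$, and the law of $D(\mathcal G)$ determines $r$.

If $\mathcal G\cap\mathbb Cx=\{0\}$ for some unit $x\in\mathcal E$, then by (L1) the real span of $\mathcal G_x$ has dimension less than $r$. This contradicts (7). So $\mathcal G$ contains a nonzero point of $\mathbb Cx$ for every nonzero $x\in\mathcal E$.

*Step 2: if $\mathcal E$ is not a complex subspace, then $\mathcal G$ is flat.* The vectors $x\in\mathcal E$ with $\mathrm ix\notin\mathcal E$ are then dense in $\mathcal E$. For them $\mathbb Cx\cap\mathcal E=\mathbb Rx$, so Step 1 gives $x\in\mathcal G$. Hence $\mathcal G=\mathcal E$. After an invertible linear map, $\mathcal E=\mathbb C^k\times\mathbb R^q\times\{0\}$, with $2k+q=r$ and $q\ge1$.

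Write the first two blocks of $\xi$ as $\xi_1$ and $\xi_2+\mathrm i\xi_3$, with $\xi_2,\xi_3\in\mathbb R^q$. The real projections of $\xi$ and $-\mathrm i\xi$ onto $\mathcal E$ are $(\xi_1,\xi_2)$ and $(-\mathrm i\xi_1,\xi_3)$. Maximizing a Rayleigh quotient gives
$$
\frac{D(\mathcal E)}{1-D(\mathcal E)}=\frac1\gamma\left(\|\xi_1\|^2+\|\xi_2\|^2-\frac{(\xi_2^T\xi_3)^2}{\gamma+\|\xi_1\|^2+\|\xi_3\|^2}\right).
$$
Consider the event that this is at most $\tau$. Condition on $(\gamma,\xi_3)$ and rescale $(\xi_1,\xi_2)$ by $\sqrt\tau$. As $\tau\downarrow0$, the rescaled event increases, up to a null set, to an ellipsoid with $r-1$ semi-axes $\sqrt\gamma$ and one semi-axis $\sqrt{\gamma+\|\xi_3\|^2}$. By monotone convergence,
$$
\tau^{-r/2}\,\mathbb P\left[\frac{D(\mathcal E)}{1-D(\mathcal E)}\le\tau\right]\longrightarrow c(r)\,\mathbb E\left[\gamma^{(r-1)/2}(\gamma+\|\xi_3\|^2)^{1/2}\right],
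$$
where $c(r)>0$ depends only on $r$. For fixed $r$, this limit is strictly increasing in $q$.

If $q\ge2$, apply (L1) with $x=(1,\mathrm i)/\sqrt2$ placed in two of the real coordinates. The projection maps that copy of $\mathbb R^2$ onto a complex line. So $\mathcal G_x$ is a unitary image of $\mathbb C^{k+1}\times\mathbb R^{q-2}\times\{0\}$, which contradicts (7). Therefore $q=1$ and $\mathcal G$ is flat.

A flat cone contains a nonzero point of every complex line in its complex span. Steps 1 and 2 thus prove part (b).

For part (a), assume from now on that $\mathcal G$ is CFAR for every $d\ge1$ and that $\mathcal E$ is complex. Since $D$ involves only the projection of $\xi$ onto $\mathcal E$, we may take $\mathcal E=\mathbb C^N$. We may also assume $\mathcal G\ne\mathbb C^N$.

*Step 3: the null laws determine which wedges are missed.* For a unit vector $\theta$ and $0<\beta\le\pi$, define the wedge of opening $\beta$ by
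$$
\mathcal W(\theta,\beta)=\{p:\theta^Hp\ne0,\ |\arg\theta^Hp|<\beta/2\}.
$$
Fix $\beta<\pi$, put $\tau=\cot^2(\beta/2)$, and define
$$
h(\theta)=\max_{p\in\mathcal G,\ \|p\|\le1}\left(\mathrm{Re}^2\{p^H\theta\}-\tau\,\mathrm{Im}^2\{p^H\theta\}\right)\ge0 .
$$
For unit $\theta$, we have $h(\theta)=0$ exactly when $\mathcal G$ misses $\mathcal W(\theta,\beta)$.

The event $D(\mathcal G)>\tau/(1+\tau)$ equals $\{\gamma<h(\xi)/\tau\}$. Its probability is the probability that a Poisson variable with random mean $h(\xi)/\tau$ is at least $d$. Knowing this for all $d$ determines the generating function of that variable, and hence the law of $h(\xi)$.

Now $h(\xi)=\|\xi\|^2h(\xi/\|\xi\|)$, with independent factors. So the moments, and thus the law, of the bounded variable $h(\xi/\|\xi\|)$ are determined. Since $h$ is continuous, its minimum on the unit sphere is determined too. By (7), $\mathcal G$ misses a wedge of opening $\beta$ whenever some $\mathcal G_x$ does. Combining this with (L2) gives:

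**(W)** If $\mathcal G$ misses a sector $\{\lambda x:\lambda\ne0,\ |\arg\lambda|<\beta/2\}$ of one complex line, with $\beta<\pi$, then it misses a whole wedge of opening $\beta$.

*Step 4: some connected component of $\mathbb C^N\setminus\mathcal G$ is a wedge.* The complement is open and nonempty, so by (W) it contains a wedge. By compactness of the unit sphere, it contains a wedge $\mathcal W=\mathcal W(\theta,\beta^*)$ of largest opening. We have $\beta^*<\pi$, since otherwise $\mathcal G=-\mathcal G$ would lie in a real hyperplane.

Suppose that $x\in\partial\mathcal W$, $\theta^Hx\ne0$ and $x\notin\mathcal G$. In the line $\mathbb Cx$, the cone $\mathcal G$ misses a sector of opening $\beta^*$ with $x$ on its edge. It also misses a small sector around $x$. So it misses a sector of larger opening, and (W) contradicts maximality.

Points with $\theta^Hx\neq0$ are dense in $\partial\mathcal W$, so $\partial\mathcal W\subset\mathcal G$. The connected open set $\mathcal W$ is therefore a component of the complement.

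*Step 5: filling in the wedges.* Let $\mathcal U$ be the union of all components of $\mathbb C^N\setminus\mathcal G$ that are wedges. Two wedges with linearly independent vectors $\theta$ intersect. Hence $\mathcal U=\{p:\theta^Hp\in O\}$ for a single $\theta$ and a nonempty open set $O\subset\mathbb C$, invariant under nonzero real scaling. It follows that $\overline{\mathcal U}$ and $\partial\mathcal U$ are flat cones. Since $\mathcal U$ is a union of components, $\partial\mathcal U\subset\mathcal G$.

Put $\mathcal G^+=\mathcal G\cup\mathcal U=\mathcal G\cup\overline{\mathcal U}$, which is a cone. For any cone $\mathcal H$, we have $D(A\mathcal H)>\alpha$ exactly when $\mathcal H$ meets the convex set
$$
A^{-1}\left\{p:\mathrm{Re}\{p^H\xi\}>\sqrt{\alpha(|p^H\xi|^2+\gamma\|p\|^2)}\right\}.
$$
A convex set meets both $\mathcal G$ and $\overline{\mathcal U}$ if and only if it meets $\partial\mathcal U$. Inclusion–exclusion then gives
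$$
\mathbb P[D(A\mathcal G^+)>\alpha]=\mathbb P[D(A\mathcal G)>\alpha]+\mathbb P[D(A\overline{\mathcal U})>\alpha]-\mathbb P[D(A\,\partial\mathcal U)>\alpha].
$$
No term on the right depends on $A$, so $\mathcal G^+$ is CFAR for every $d$. No component of its complement is a wedge. Step 4, applied to $\mathcal G^+$, forces $\mathcal G^+=\mathbb C^N$. Hence $\mathcal G=\{p:\theta^Hp\notin O\}$, which is flat. ∎

### C. Proof of Theorem 2

We first prove an identity. Let $k\ge0$ be an integer and $B_k=4^{-k}\binom{2k}k$. Take independent variables $G\sim N(0,1)$, $\chi\sim\chi_{2k+2}$ and $U$, the first coordinate of a uniform unit vector in $\mathbb R^{2k+1}$. Then, for real $\omega$ and $\nu$,
$$
\mathbb E\,|\omega U+\nu G/\chi|=B_k\sqrt{\omega^2+\nu^2}. \tag{8}
$$
To see this, write the left side as $\mathbb E[\chi^{-1}|\omega U\chi+\nu G|]$. Weighting by $\chi^{-1}$ turns the $\chi_{2k+2}$ law into the $\chi_{2k+1}$ law, under which $U\chi$ is standard normal. The expectation is thus $\mathbb E[\chi^{-1}]\sqrt{2/\pi}\sqrt{\omega^2+\nu^2}$, which equals the right side.

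*The conditional bound.* Fix $T$ and let $e(\phi)=T^{-1/2}g(\phi)/\|T^{-1/2}g(\phi)\|$. Set
$$
Z=X+\mathrm iY=e^H\xi,\qquad R^2=X^2+Y^2+\gamma,\qquad F=X/R .
$$
By Proposition 1, $\Delta_{\mathcal G}$ has the conditional law of $\max_\phi F^2$.

At a fixed $\phi$, write $e'=\mathrm i\omega e+e_\perp$, with $\omega$ real and $e^He_\perp=0$. Put $\nu=\|e_\perp\|$, so that $\omega^2+\nu^2=\|e'\|^2$. Then $Z'=-\mathrm i\omega Z+\nu Z_\perp$, where $Z_\perp\sim CN(0,1)$ is independent of $(Z,\gamma)$.

Regard $R$ as the norm of a vector of $2d+2$ independent $N(0,\frac12)$ variables, the first two being $X$ and $Y$. Then $F$, $U=Y/(R\sqrt{1-F^2})$ and $\chi=\sqrt2R$ are independent. The last two are distributed as in (8) with $k=d$, and $F$ has density $(1-t^2)^{d-1/2}/(\pi B_d)$.

The gradient of $X/R$ in all $2d+2$ variables has norm $\sqrt{1-F^2}/R$, and its gradient in $(X,Y)$ is no larger. Given $(Z,\gamma)$, the derivative $F'$ is therefore Gaussian with mean $\omega Y/R$ and standard deviation at most $\nu\sqrt{1-F^2}/\chi$. The mean absolute value of a Gaussian variable increases with its variance, so (8) gives
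$$
\mathbb E\big[\,|F'|\ \big|\ F\big]\le B_d\sqrt{1-F^2}\,\|e'\|.
$$
Let $\mathcal N_t$ count the solutions of $F(\phi)=t$. For Borel $\psi\ge0$, the area formula reads $\int\psi(t)\mathcal N_t\,\mathrm dt=\int_0^l\psi(F)|F'|\,\mathrm d\phi$. Taking expectations yields
$$
\mathbb E\mathcal N_t\le\pi^{-1}L(T)(1-t^2)^d\quad\text{for almost every }t .
$$
If $\max|F|>t>0$, then on each side of a maximizer either $|F|$ takes the value $t$ or it exceeds $t$ at the endpoint. Hence
$$
2\cdot\mathbf 1\{\max|F|>t\}\le\mathbf 1\{|F(0)|>t\}+\mathbf 1\{|F(l)|>t\}+\mathcal N_t+\mathcal N_{-t}.
$$
This proves (4) for almost every $\alpha=t^2$, and right continuity extends it to all $\alpha$.

*The largest length.* We have $\mathrm{Im}(Z'/Z)=-\omega+\nu\,\mathrm{Im}(Z_\perp/Z)$, and $\mathrm{Im}(Z_\perp/Z)$ has the law of $G/\chi_2$. By (8) with $k=0$,
$$
L(T)=\mathbb E\int_0^l|\mathrm{Im}(Z'/Z)|\,\mathrm d\phi .
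$$
In view of (3), this is a form of Crofton's formula. The conjugate of $Z$ is a positive function times an element of $\mathcal F$, so $L(T)\le\pi W$ for every $T\succ0$.

Conversely, suppose that $f=v^Hg$ has no zero, and take $Q^{-1/2}=vv^H+\varepsilon I$. As $\varepsilon\downarrow0$, the normalized curve converges in $C^1$ to $(f/|f|)\,v/\|v\|$, whose length is $\int|\mathrm{Im}(f'/f)|$. The excluded vectors $v$ lie in a smooth one-parameter family of subspaces of real codimension two, which is a null set. Fatou's lemma covers them by approximation. Thus $\sup_QL(Q)=\pi W$. ∎

### D. Proof of Theorem 3

Put $\delta=(ud)^{-1/4}$. By (6), $u\delta\to0$, $d\delta^2/u\to\infty$ and $(1-\alpha)^d\sim e^{-u}$. Integrating the density of $F$ from Appendix A-C gives $P_1(\alpha)=O(u^{-1/2}e^{-u})$. We also use the invariance of (2): the law of $\Delta_{A\mathcal G}$ under $C=I$ is that of $\Delta_{\mathcal G}$ under $C=(A^HA)^{-1}$.

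*Step 1: degeneration to a chain of planes.* Let $n\ge2$, let $b_0,\dots,b_{N-1}$ be the standard basis, and put
$$
\mathcal K=\bigcup_{j=1}^{n-1}\mathrm{span}_{\mathbb R}(b_{j-1},b_j).
$$
The Wronskian of a basis of $\mathcal F$ is analytic and not identically zero. Choose an interior point $\phi_0$ where it is nonzero. After an invertible linear map, coordinate $k$ of $g(\phi_0+t)$ is $t^k+O(t^n)$ for $0\le k<n$, and the other coordinates vanish.

Let $A_\varepsilon$ multiply coordinate $k<n$ by $\varepsilon^{(n-k)^2}$. Fix $1\le j<n$ and a real $y\ne0$, and take $t=y\,\varepsilon^{2(n-j)+1}$. As $\varepsilon\downarrow0$, coordinate $k<n$ of $A_\varepsilon g$ is
$$
\varepsilon^{\,n^2-j(j-1)+(k-j)(k-j+1)}\,y^k\,(1+o(1)).
$$
The exponent is smallest exactly at $k=j-1$ and $k=j$. After real rescaling, the vector thus tends to $b_{j-1}+yb_j$. These directions are dense in $\mathcal K$, so $\liminf\Delta_{A_\varepsilon\mathcal G}\ge\Delta_{\mathcal K}$. By Fatou's lemma, for all $K\geq N$ and all $\alpha$,
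$$
P^*(\alpha)\ge\mathbb P[\Delta_{\mathcal K}>\alpha\mid H_0,\ C=I]. \tag{9}
$$

*Step 2: a Gaussian lower bound.* Let $C=I$. We use the standard fact that a $k\times k$ principal block of $T^{-1}$ is the inverse of a white complex Wishart matrix with $d+k$ degrees of freedom. With $k=1$ and unitary invariance, it shows that $\gamma'=\|\xi\|^2/(\xi^HT^{-1}\xi)$ is $\mathrm{Gamma}(d+1,1)$.

The vector $\zeta=\sqrt{\gamma'}\,T^{-1/2}\xi$ has a unitarily invariant law and the same norm as $\xi$. Hence $\zeta\sim CN(0,I)$. By Proposition 1, we may realize the statistic as
$$
\Delta(p)=\frac{\mathrm{Re}^2\{p^H\zeta\}}{|p^H\zeta|^2+\gamma\gamma'\,p^HT^{-1}p}.
$$
Fix a set $\mathcal I$ of $k$ coordinates, with $k$ bounded. By Bernstein's inequality, applied entrywise for the Wishart block, the bounds
$$
\gamma,\gamma'\le(1+\delta)d,\qquad\|(T^{-1})_{\mathcal I\mathcal I}\|\le(1+\delta)/d,\qquad\|\zeta_{\mathcal I}\|^2\le\delta d
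$$
all hold outside an event of probability $O(e^{-cd\delta^2})=o(e^{-3u})$. The constants depend only on $k$. When these bounds hold,
$$
\Delta(p)\ge\frac{\mathrm{Re}^2\{p^H\zeta\}}{(1+8\delta)d}\quad\text{for all unit }p\text{ supported on }\mathcal I. \tag{10}
$$

*Step 3: the lower bound in (a).* Let $u'=(1+8\delta)u=u+o(1)$ and $q=\min(n-1,\lceil e^{2u}\rceil)$. Write $y_j=\mathrm{Re}\,\zeta_j$ and $E_j=\{y_{j-1}^2+y_j^2>u'\}$, so that $\mathbb P[E_j]=e^{-u'}$. Applying (10) to the first $q$ planes of $\mathcal K$ and using (9) gives
$$
P^*(\alpha)\ge\mathbb P[E_1\cup\dots\cup E_q]-o(e^{-u}).
$$
If $q=1$, we are done. Otherwise, each $E_j$ is independent of the family $\{E_k:|k-j|\ge2\}$. With $\lambda=qe^{-u'}$, the Chen–Stein bound [16, Theorem 1] then states that
$$
\left|\mathbb P[E_1\cup\dots\cup E_q]-(1-e^{-\lambda})\right|\le(1-e^{-\lambda})\left(3\,\mathbb P[E_1]+2\,\mathbb P[E_2\mid E_1]\right).
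$$
For any $t$, the event $E_1\cap E_2$ is contained in $\{y_1^2>u'-t\}\cup(E_1\cap\{y_2^2>t\})$. Taking $t=\frac14\log u$ gives $\mathbb P[E_2\mid E_1]=O(u^{-1/4})$. Since either $q=n-1$ or $\lambda\ge e^{u-o(1)}$, the lower bound follows.

For a fixed signature, comparing this bound with (5) gives $W\ge n-1$. For $n=1$ that inequality is trivial.

*Step 4: the upper bound in (a).* Condition on $T$, and let $X(\phi)$ be as in Appendix A-C. Put $u''=(1-\delta)u$. Since $F^2\le X^2/\gamma$,
$$
\mathbb P[\Delta_{\mathcal G}>\alpha\mid T]\le\mathbb P[\max X^2>u''\mid T]+\mathbb P[\gamma<(1-\delta)d],
$$
and the last term is $o(e^{-u})$.

Split the curve into $k=\lceil W\rceil$ arcs of length at most $\pi W/k$. Since $W\ge1$, we have $\frac12\le W/k\le1$. Rice's bound [7] states that on an arc of length $\ell$,
$$
\mathbb P[\max X^2>t]\le\mathbb P[\chi_1^2>2t]+(\ell/\pi)e^{-t}.
$$
On each arc, $\max X^2$ therefore exceeds $u''$ with probability at most $(1+o(1))(W/k)e^{-u}$.

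The complementary events are closed symmetric convex sets in $\xi$. By the Gaussian correlation inequality [17], the probability of their intersection is at least the product of their probabilities. Hence
$$
\mathbb P[\max X^2>u''\mid T]\le1-\exp\{-(1+o(1))We^{-u}\},
$$
uniformly in $T$. The inequality $1-e^{-(1+\varepsilon)t}\le(1+\varepsilon)(1-e^{-t})$, valid for $t,\varepsilon\geq0$, completes part (a).

*Step 5: part (b).* Now $N$ and $C$ are fixed, so $T/K\to C$ in probability. The function $L$ is continuous, scale invariant and bounded. Averaging (4) gives $P_{\rm FA}(\alpha;C)\le(\pi^{-1}L(C)+o(1))e^{-u}$.

For the reverse inequality, whiten by $C^{-1/2}$ and apply (10) with all $N$ coordinates. With $e=C^{-1/2}g/\|C^{-1/2}g\|$, this gives
$$
P_{\rm FA}(\alpha;C)\ge\mathbb P\left[\max_\phi\mathrm{Re}^2\{e(\phi)^H\zeta\}>u'\right]-o(e^{-u}).
$$
Because the signature is simple, $e$ is a smooth embedded arc disjoint from $-e$. For such an arc, the Gaussian form of Hotelling's tube formula [5], [8] states that the probability on the right is asymptotic to $\pi^{-1}L(C)e^{-u'}$. This proves the first claim. The second follows from (5) and $\sup_CL(C)=\pi W$. ∎

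## Appendix B: Proof of Proposition 2

We may work with (1) before its real zeros are removed, since this changes neither $n$ nor $W$. Expanding the product gives
$$
g_m(\phi,w_j)=-\frac{c_j}4\left[e^{-\mu_jx_m}(e^{2\mu_j\phi}-1)+e^{\mu_jx_m}(e^{-2\mu_j\phi}-1)\right]. \tag{11}
$$
The numbers $\mu_j^2$ are distinct and nonzero, so the $2J$ functions $e^{\pm2\mu_j\phi}-1$ are linearly independent. For two sensors, the determinant of the coefficients in (11) is a nonzero multiple of $\sinh(\mu_j(x_m-x_{m'}))$. With resolving sensors, these functions therefore form a basis of $\mathcal F$. Thus $n=2J$, and $W\ge2J-1$ by Theorem 3(a).

*Upper bound.* Write $V_t(f)=\int_0^l|\mathrm{Im}(f'/f)-t|\,\mathrm d\phi$. Voorhoeve's inequality [12], [15] states that $V_0(f)\le V_0(f')+\pi$ when $f$ is analytic and neither $f$ nor $f'$ vanishes on the interval. We iterate it, following his method.

List the exponents $0,\pm2\mu_1,\dots,\pm2\mu_J$ as $\lambda_0,\dots,\lambda_{2J}$, so that $t_k=\mathrm{Im}\,\lambda_k$ is nondecreasing from $-2\kappa$ to $2\kappa$. Let $f_0$ be a linear combination of the $e^{\lambda_k\phi}$, and put $f_{k+1}=f_k'-\lambda_kf_k$. For almost all coefficients, none of $f_0,\dots,f_{2J}$ vanishes on $[0,l]$. Applying the inequality to $e^{-\lambda_k\phi}f_k$ gives
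$$
V_{t_k}(f_k)\le\pi+V_{t_{k+1}}(f_{k+1})+(t_{k+1}-t_k)l .
$$
Since $f_{2J}$ is a multiple of $e^{\lambda_{2J}\phi}$, summing gives $V_{-2\kappa}(f_0)\le2J\pi+4\kappa l$. Reversing the order gives the same bound for $V_{2\kappa}(f_0)$, and convexity in $t$ gives it for $V_0(f_0)$. Fatou's lemma extends it to all nonzero $f_0$.

*With friction.* If $\varrho>0$, then $\mathrm{Re}\,\mu_1\ne0$. The functions $(e^{\pm2\mu_1\phi}-1)/\phi$ have no zeros on $[0,l]$, and their ratio is $-e^{2\mu_1\phi}$. This ratio is a smooth function of the line $\mathbb Rg(\phi)$, and its modulus has a nowhere vanishing derivative. Hence the signature is simple.

*Without friction.* Put $\vartheta=\pi\phi/l\in[0,\pi]$ and let $f\in\mathcal F\setminus\{0\}$. For all but at most one $\beta\in[0,\pi)$, the function $\mathrm{Re}(e^{-\mathrm i\beta}f)$ is a nonzero real trigonometric polynomial in $\vartheta$ that vanishes at $0$.

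If $w_j=jw_{th}$, its degree is at most $J$. It therefore has at most $2J-1$ zeros in $(0,\pi]$.

If $w_j=(2j-1)w_{th}$, its derivative has degree at most $2J-1$ and changes sign under $\vartheta\mapsto\vartheta+\pi$. The derivative thus has at most $2J-1$ zeros in $(0,\pi)$. By Rolle's theorem, the polynomial again has at most $2J-1$ zeros in $(0,\pi]$.

In both cases (3) gives $W\le2J-1$. ∎
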